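# The memory needed for the best prediction of invisible sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gambler bets on the successive letters of a binary sequence. Ryabko showed that for every $\alpha\in[0,1]$ there is a set of Hausdorff dimension $\alpha$, null for all stationary ergodic measures, on which an algorithm makes the capital grow with exponent $1-\alpha$. The usual universal predictor does equally well on his sets. We construct compact sets with the same three properties on which that predictor has exponent $0$. On these sets no algorithm has a positive exponent if it keeps at most $\sigma t$ bits after $t$ letters, for some $\sigma<\alpha$. Here memory means the information carried from one step to the next, and the threshold $\alpha$ cannot be raised. More generally, for sequences whose best algorithmic exponent is attained, we determine all possible trade-offs between $\sigma$ and the exponent, up to their values at jumps.

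One algorithm attains $1-\alpha$ on all our sets. Apart from a polylogarithmic register, it accesses only $\omega(t)$ stored bits at step $t$, where $\omega$ is any prescribed computable, nondecreasing and unbounded function. For $0<\alpha<1$ we prove that the all-or-nothing threshold is impossible with bounded $\omega$.

## 1 Introduction

We consider prediction in the form of Kelly's game [9]. The letters of $x=x_1x_2\ldots\in\{0,1\}^\infty$ are revealed one at a time. Having seen $x|_1^t=x_1\ldots x_t$, a *method* $I$ stakes the share $P_I(a/x|_1^t)$ of its capital on each letter $a$. The two shares add up to 1, and the stake on the correct letter is doubled. Put

$$I(x|_1^n)=\prod_{t=1}^{n}P_I(x_t/x|_1^{t-1}),\qquad L_I(x|_1^n)=1+\frac1n\log I(x|_1^n),$$

with logarithms to base 2. A unit capital becomes $2^{nL_I(x|_1^n)}$ after $n$ games, so $L_I$ is the exponent of growth. A method is *algorithmic* if its stakes can be computed to any precision.

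Ryabko [19, Theorem 3] showed that the model of stationary ergodic sources misses many predictable sequences. For every $\alpha\in[0,1]$ he gave a set $W_\alpha$ with three properties:

- an algorithmic method has exponent at least $1-\alpha$ on it;
- its Hausdorff dimension is $\alpha$;
- it is *invisible*, that is, null for every stationary ergodic measure.

The dimension cannot be increased [19, Theorem 4]. The general relation between dimension and gambling is developed in [13, 7], and the size of sets of untypical points is studied in [1].

One aim of [19] was to relate the complexity of a method to its efficiency. Invisibility, however, does not make a set difficult. In Section 2 we show that the standard method $\rho$, designed for stationary sources, already has exponent at least $1-\alpha$ on $W_\alpha$. How difficult, then, can a well predictable set be?

Section 3 answers this question for memory. A sequence on which an algorithm has exponent $1-\alpha$ can be stored in $\alpha t+o(t)$ bits, so more memory is never needed. We show that all of it may be needed to obtain any positive exponent. This happens on an invisible set of dimension $\alpha$, where $\rho$ also fails although its memory is unrestricted. Every intermediate monotone trade-off occurs as well. The successful method accesses an arbitrarily slowly growing number of stored bits per letter. For the extreme trade-off, with $0<\alpha<1$ and a sublinear register, a bounded number is not enough.

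The closest earlier results separate particular classes of methods. Ryabko [20] gives sets of large dimension on which a Lempel–Ziv code compresses and blockwise Markov codes do not. Mayordomo, Moser and Perifel [15] give a sequence that has Lempel–Ziv compression ratio 0 and is incompressible in one pass with polylogarithmic memory. Gagie [5] relates memory to redundancy over the empirical entropy. Classes of gambling automata are separated in [3, 8]. Our lower bound holds for linear memory, up to the optimal constant, in every dimension. To our knowledge, neither the description of all trade-offs nor the necessity of unboundedly many accesses was known.

Two main tools are borrowed. The first comes from pseudorandom generators for bounded space [16] and from bounded-storage cryptography [14, 4, 12, 21]: an observer who cannot store a random word cannot predict suitable bits extracted from it. Adding randomly placed windows of the word is the scheme of Maurer [14] and of Dziembowski and Maurer [4]. Our Lemma 1 follows De and Trevisan [2], who analysed extractors through Levin's proof of the XOR lemma [11], and we do not claim it as new. The second tool is the information-transfer count of Pătraşcu and Demaine [17]. We use it to turn a fast method into one that saves memory.

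## 2 Methods which estimate conditional probabilities

Let $\tau_v(u)$ be the number of occurrences of a word $v$ in a word $u$, overlaps included. The *table* of $u$ lists the numbers $\tau_{v0}(u)$ and $\tau_{v1}(u)$ for $k=0,\ldots,|u|$, where $v$ is the suffix of $u$ of length $k$. We call $I$ a *counting method* if $P_I(\cdot/u)$ depends only on this table. Such a method may use contexts of all lengths and combine their statistics in any way.

The basic example is $\rho_k$. It stakes evenly while $|u|<k$, and afterwards

$$P_{\rho_k}(a/u)=\frac{\tau_{va}(u)+1/2}{\tau_{v0}(u)+\tau_{v1}(u)+1},$$

where $v$ is the suffix of length $k$. The method $\rho$ of [18, 19] is the mixture

$$\rho(u)=\sum_{k\ge0}\lambda(k)\rho_k(u),\qquad P_\rho(a/u)=\rho(ua)/\rho(u),$$

with fixed positive weights of sum 1. We need the following known result.

**Theorem 1** ([18], [19, Theorem 1]). *Let $\mu$ be a stationary ergodic measure with entropy rate $h_\mu$. Then $L_\rho(x|_1^n)\to1-h_\mu$ for $\mu$-almost every $x$.*

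We also use the Krichevsky–Trofimov bound [10]. If $h_k(u)$ is the empirical conditional entropy of order $k$, then for fixed $k$

$$-\log\rho_k(u)\le |u|\,h_k(u)+O(\log|u|).\tag{1}$$

Since $\rho\ge\lambda(0)\rho_0$, it follows that $\liminf L_\rho(x|_1^n)\ge0$ for every $x$.

Let us apply (1) to the sets $W_\alpha$ of [19]. Their elements consist of dyadic segments, taken alternately from typical sequences of two Bernoulli sources of entropy $\alpha$. Every limit point of the frequencies of words of length $k+1$ is therefore a mixture of the two product distributions. Its entropy is at most $(k+1)\alpha+1$, so $\limsup_n h_k(x|_1^n)\le\alpha+1/(k+1)$. As $k$ is arbitrary, $\liminf L_\rho(x|_1^n)\ge1-\alpha$ on $W_\alpha$. Different sets are needed to show the advantage of other methods.

## 3 Memory and the best prediction

A *realization* of a method has binary words $s_0,s_1,\ldots$ as its states, with $s_0$ empty. The state $s_t$ is a computable function of $(t,s_{t-1},x_t)$, and the stakes on $x_{t+1}$ are computable from $(t,s_t)$. Its *memory rate* on $x$ is $\limsup|s_t|/t$. Time and workspace inside a step are not counted. Every algorithmic method has a realization of rate 1, which stores the whole past.

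The *profile* of $x$ is the function of $\sigma\ge0$ given by

$$G_x(\sigma)=\inf_{\sigma'>\sigma}\ \sup_I\ \limsup_{n\to\infty}L_I(x|_1^n),$$

where $I$ ranges over the methods having a realization of memory rate at most $\sigma'$ on $x$.

We call $x$ *$\alpha$-predictable* if some algorithmic method has $\lim L_I(x|_1^n)=1-\alpha$ and none has $\limsup L_I(x|_1^n)>1-\alpha$. We call $G:[0,\infty)\to[0,1-\alpha]$ *$\alpha$-admissible* if it is nondecreasing and right-continuous, and $G(\alpha)=1-\alpha$. A standard coding argument gives the following restriction.

**Theorem 2.** *Suppose that $\liminf L_\gamma(x|_1^n)\ge1-\alpha$ for some algorithmic method $\gamma$. Then every algorithmic method has a realization of memory rate at most $\alpha$ on $x$. In particular, the profile of an $\alpha$-predictable sequence is $\alpha$-admissible.*

All proofs are in the Appendix. The main theorem says that there are no other restrictions, even for invisible sets of full size and even when the best method is very fast. To state it we need two models of computation.

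A *probe machine* has a register, which holds a binary word, and a store of one-bit cells, initially zero. A *probe* reads or writes one cell at an arbitrary address. At step $t$ the machine receives $x_t$, makes finitely many probes and updates the register. Each action is determined by $t$, $x_t$, the register and the bits read during this step. The next stakes are determined by $t$ and the new register. All these rules are computable and defined for all arguments.

A *tape method* is computed by a Turing machine with finitely many linear tapes and heads. At step $t$ it receives $x_t$ and prints the next stakes within $O(t^{1-\varepsilon})$ moves, for some $\varepsilon\in(0,1)$. There is no further restriction on its memory. Finite-state gamblers and the multi-head gamblers of [8] are examples.

**Theorem 3.** *Let $\omega$ be a computable, nondecreasing, unbounded function with positive integer values. There is a method $\gamma$, computed by a probe machine with at most $\omega(t)$ probes at step $t$ and with register length and time per step polylogarithmic in $t$, which has the following property. For every $\alpha\in[0,1]$ and every $\alpha$-admissible $G$ there is a nonempty compact set $W\subset\{0,1\}^\infty$ such that*

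*i) $\lim L_\gamma(x|_1^n)=1-\alpha$ for all $x\in W$;*

*ii) $\dim_H W=\alpha$;*

*iii) $\mu(W)=0$ for every stationary measure $\mu$;*

*iv) for all $x\in W$ we have $\lim L_\rho(x|_1^n)=0$, and $\limsup L_I(x|_1^n)\le0$ for every algorithmic counting method and every tape method $I$;*

*v) $G_x=G$ for all $x\in W$. More precisely, if a realization of $I$ has memory rate at most $\sigma$ on some $x\in W$, then*

$$\limsup L_I(x|_1^n)\le G(\sigma).$$

*For every $\sigma'>\sigma\ge0$ there is one realization which has memory rate at most $\sigma'$ and $\liminf L_I(x|_1^n)\ge G(\sigma)$ on all of $W$.*

Statements i)–iii) contain Theorem 3 of [19]. The method $\gamma$ does not depend on $\alpha$ or $G$, and neither of these has to be computable. Together, Theorems 2 and 3 show that a function is the profile of an $\alpha$-predictable sequence if and only if it is $\alpha$-admissible.

For $0<\alpha<1$, the extreme case is

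$$G(\sigma)=\begin{cases}0,&\sigma<\alpha,\\ 1-\alpha,&\sigma\ge\alpha.\end{cases}\tag{2}$$

An algorithm with room for 99% of the compressed past then has no better exponent than a gambler who always stakes evenly.

Could $\gamma$ be faster still, with a bounded number of probes per letter? The next theorem shows that such a method can always be replaced by one that saves a positive share of the memory at little cost.

**Theorem 4.** *Let $0<\alpha<1$, and let $\gamma$ be computed by a probe machine. Suppose that on a sequence $x$ the register has length $o(t)$, the first $t$ steps make $O(t)$ probes in total, and $\lim L_\gamma(x|_1^n)=1-\alpha$. Then for every $\delta>0$ some method $I$ has a realization of memory rate strictly less than $\alpha$ on $x$, and*

$$\limsup L_I(x|_1^n)\ge1-\alpha-\delta .$$

The method $I$ uses exhaustive search and is not claimed to be fast. The theorem implies that if $G$ has a jump at $\alpha$, as in (2), then no sequence satisfies both i) and v) with a bounded $\omega$. So the growth condition in Theorem 3 cannot be removed.

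## 4 Appendix

**The Hausdorff dimension.** A set of words $\mathcal C$ *covers* $Y\subset\{0,1\}^\infty$ if every element of $Y$ has a prefix in $\mathcal C$. The number $\dim_H Y$ is the infimum of those $\beta>0$ for which $Y$ has covers with arbitrarily small $\sum_{u\in\mathcal C}2^{-\beta|u|}$.

Below, $h$ is the binary entropy function and $\oplus$ is addition modulo 2.

### Proof of Theorem 3

**Step 1. The format and the method $\gamma$.** The first $2^{32}$ letters are zeros. For $e\ge32$, *epoch* $e$ consists of the positions $2^e<t\le2^{e+1}$. Let $q$ be the power of two with $e\le q<2e$, and put

$$K=q^2,\qquad m=q^4,\qquad M=2^{e+1}.$$

Fix a program for $\omega$. Let $w$ be the largest of the numbers $\min(e,\omega(i)-1)$ over those $i\le e$ on which the program stops within $e$ moves. If there is no such $i$, put $w=0$. Then $w\le e$, $w+1\le\omega(e)$, and $w\to\infty$ as $e\to\infty$.

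The epoch is divided into *blocks* of length $m$, and these into *groups* of $q$ consecutive blocks. This is possible because $q^5$ divides $2^e$. A block has five parts:

1. a *header* of $5\log q$ letters, encoding integers $g$ and $c$ with $1\le g\le m-4q^2$ and $1\le c\le q$;
2. *pointers* $p_1,\ldots,p_w\in\{0,\ldots,M-1\}$, of $e+1$ letters each;
3. a *key* $\kappa_0\ldots\kappa_{K-1}$;
4. $g$ *data* letters;
5. *check* letters, numbered from 0, which fill the rest of the block.

The first three parts take at most $4q^2$ letters. We call $c/q$ the *level* of the block.

Let $d_0,d_1,\ldots$ be the data letters of the whole sequence, in order. For $i=\sum_l i_l2^l$ in binary, put $\varphi(i)=\sum_l i_l2^{-l-1}$ (the van der Corput sequence). The condition $\varphi(i)<c/q$ selects exactly $c$ residue classes modulo $q$. In particular, $\{i:\varphi(i)<\theta\}$ has density $\theta$ for every $\theta\in[0,1]$.

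Suppose that $D$ data letters precede a block. Its *source* $z=z_0\ldots z_{N-1}$ consists of the letters $d_i$ with $i<q\lfloor D/q\rfloor$ and $\varphi(i)<c/q$, in order. Thus $N=c\lfloor D/q\rfloor\le M$. Check letter number $j$ is

$$\kappa_{j\bmod K}\oplus z_{p_1+j}\oplus\cdots\oplus z_{p_w+j}.\tag{3}$$

Indices of $z$ are taken modulo $N$. If $N=0$, the terms with $z$ are omitted.

The method $\gamma$ keeps $D$ and the current block in its register, and writes each $d_i$ into cell $i$. Before a check letter it computes (3) and stakes everything on the result. Elsewhere it stakes evenly. After an illegal header it stakes evenly forever. It makes at most $w+1\le\omega(t)$ probes at step $t$, and its register length and time per step are polylogarithmic.

**Step 2. A measure.** Given $\alpha$ and $G$, we fix the headers. Take $g=\max(1,\lfloor\alpha(m-4q^2)\rfloor)$. In the $i$-th block of a group, $1\le i\le q$, take the least $c\in\{1,\ldots,q\}$ with

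$$G(\alpha c/q)\ge(1-\alpha)\,i/q .$$

It exists because $G(\alpha)=1-\alpha$.

Let $X$ be the compact set of sequences that have this format and these headers. The letters of the pointers, keys and data are called *free*. Choosing them independently and uniformly defines a probability measure $\nu$ on $X$. The role of each position, and the length $N$ of the source of its block, are the same for all $x\in X$.

Data positions have density $\alpha$, check positions have density $1-\alpha$, and the others have density 0. Since $\gamma$ doubles its capital exactly at the check positions, i) holds on all of $X$.

For the block containing position $t$ we have $N\ge(c/q)(D-q)$. Moreover, $D=\alpha t+o(t)$ and $D\ge(t-2^{32})/m-1$. Hence, for large $t$,

$$N\ge\frac cq\,(\alpha-o(1))\,t\qquad\text{and}\qquad N\ge\frac{t}{(\log t)^6}.\tag{4}$$

For $0<\theta\le1$, let $E_\theta(n)$ be the number of check positions $t\le n$ in blocks of level at most $\theta$. If $\alpha<1$ and $\theta q\ge1$, each group has exactly $\lfloor qG(\alpha\lfloor\theta q\rfloor/q)/(1-\alpha)\rfloor$ such blocks. Their check letters make up the share $G(\alpha\lfloor\theta q\rfloor/q)+o(1)$ of the group. This last statement also holds for $\alpha=1$, when $G=0$. Groups have polylogarithmic length, so for $0\le\theta'<\theta$

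$$G(\alpha\theta')\le\liminf\frac{E_\theta(n)}n\le\limsup\frac{E_\theta(n)}n\le G(\alpha\theta).\tag{5}$$

**Step 3. Two lemmas.** The first lemma says that a fixed function predicts a sum of windows only for few sources.

**Lemma 1.** *Let $0<\delta<1/12$, $R=\lceil4/\delta^3\rceil$, $(1-\delta)^w\le\delta$ and $0\le j<N\le M$. For $z\in\{0,1\}^N$ and $0\le p<M$ put*

$$\langle p\rangle=(p,z_p,\ldots,z_{p+j-1}),\qquad \chi(p)=(-1)^{z_{p+j}}.$$

*Let $f$ be a function of $w$ such tuples, with values in $[-1,1]$. Call $z$ heavy for $f$ if, for independent uniform $p_1,\ldots,p_w$,*

$$\bigl|\mathbb E\,f(\langle p_1\rangle,\ldots,\langle p_w\rangle)\,\chi(p_1)\cdots\chi(p_w)\bigr|>\delta .$$

*Then at most $w\,(M2^{j+1})^{Rw+1}\,2^{h(6\delta)N}$ words are heavy for $f$.*

*Proof.* We give a short description of a heavy $z$. For $0\le i\le w$ let

$$T_i(p_1,\ldots,p_i)=\mathbb E_{p_{i+1},\ldots,p_w}\,f(\langle p_1\rangle,\ldots,\langle p_w\rangle)\,\chi(p_{i+1})\cdots\chi(p_w),$$

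and let $\beta_i=\max|T_i|$. Since $T_{i-1}=\mathbb E_{p_i}\chi(p_i)T_i$, we have $\delta<\beta_0\le\cdots\le\beta_w\le1$. As $(1-\delta)^w\le\delta$, there is an $i\ge1$ with $\beta_{i-1}\ge(1-\delta)\beta_i$.

Fix $p_1,\ldots,p_{i-1}$ at which $\beta_{i-1}$ is attained, and write $T(p)=T_i(p_1,\ldots,p_{i-1},p)$. For a suitable sign $\eta$, the variable $\eta\chi(p)T(p)/\beta_i$ is at most 1 and has mean at least $1-\delta$. By Markov's inequality it is less than $1/2$ with probability at most $2\delta$. So $\eta\chi(p)T(p)>\delta/2$ for all but $2\delta M$ values of $p$.

Replace the expectation defining $T$ by the average over $R$ independent samples of $(p_{i+1},\ldots,p_w)$, and call the result $\hat T$. For each $p$, Chebyshev's inequality gives

$$\Pr\{|\hat T(p)-T(p)|\ge\delta/2\}\le4/(R\delta^2)\le\delta .$$

We can therefore fix the samples so that $\eta\chi(p)\hat T(p)>0$ for all but $3\delta M$ values of $p$. The range of $p$ contains $\lfloor M/N\rfloor\ge M/(2N)$ disjoint intervals $\{rN,\ldots,rN+N-1\}$. In one of them, the sign of $\eta\hat T(p)$ differs from $\chi(p)$ at no more than $6\delta N$ places. Here the sign of zero is taken to be $+1$.

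The description consists of:

- $i$, $\eta$, $r$ and $z_0\ldots z_{j-1}$;
- the values $\langle p\rangle$ and $\chi(p)$ for the at most $Rw$ fixed or sampled pointers;
- the set of places in the chosen interval where the sign is wrong.

These items have at most $wM2^{j+1}$, $(M2^{j+1})^{Rw}$ and $2^{h(6\delta)N}$ possible values, respectively. They determine $z$. Indeed, once $z_l,\ldots,z_{l+j-1}$ are known, so is $\langle rN+l\rangle$. We then find $\hat T(rN+l)$, correct the sign if necessary, and obtain $z_{l+j}$. This is repeated for $l=0,\ldots,N-j-1$. ∎

Call a position $t$ *deep* if it holds a check letter with number $j\ge K$. The check positions that are not deep have density 0. For a deep $t$ write $x|_1^{t-1}=yu$, where $y$ is the part before the current block, and let $v$ be the last $K$ letters of $u$.

A *rule of size $s$* at $t$ consists of two functions: a *message* $S(y,v)$ with at most $2^s$ possible values, and a function $B(S,u)\in[-1,1]$. The rule *fits* a method $I$ on $x$ if

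$$B(S(y,v),u)=P_I(0/yu)-P_I(1/yu).$$

The message may depend on the context $v$, although $v$ comes after $y$. This freedom will cover counting methods, and it is the reason for the key in (3).

**Lemma 2.** *For all $\varepsilon,\delta>0$ there is an $n_0$ with the following property. Let $I$ be any method and $H$ any set of deep positions. At each $t\in H$ let a rule of size at most $(1-\varepsilon)N$ be given, where $N$ is the source length at $t$. Let $\bar H(n)$ be the number of check positions $t\le n$ outside $H$. Let $F(n)$ be the number of $t\in H$, $t\le n$, at which the rule does not fit $I$ on $x$. Then for each $n\ge n_0$, with $\nu$-probability at least $1-n^{-3}$,*

$$nL_I(x|_1^n)\le\bar H(n)+3F(n)+\delta n .$$

*Proof.* It suffices to obtain $5\delta n$ in place of $\delta n$, assuming that $\delta<1/12$ and $h(6\delta)<\varepsilon/4$. Put

$$\xi_t=\begin{cases}2P_I(x_t/x|_1^{t-1})-1,&t\text{ free},\\ B(S(y,v),u)\,(-1)^{x_t},&t\in H,\\ 0,&\text{otherwise.}\end{cases}$$

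The contribution $\log(2P_I(x_t/x|_1^{t-1}))$ of a position to $nL_I$ is always at most 1. At free positions, and where the rule fits, it equals $\log(1+\xi_t)\le\xi_t/\ln2$. Since $1+1/\ln2<3$,

$$nL_I(x|_1^n)\le\frac1{\ln2}\sum_{t\le n}\xi_t+\bar H(n)+3F(n)+o(n).\tag{6}$$

The last term counts the headers and the initial zeros.

At a free position, $\mathbb E(\xi_t\mid y)=0$, where $y$ is again the part before the block. We claim that at all large $t\in H$

$$\nu\{|\mathbb E(\xi_t\mid y)|>\delta\}\le2^{-\varepsilon N/2}.\tag{7}$$

Let $x_t$ be check letter number $j$, and let $d$ be the data word of its block. Fix $y$, and hence $z$. The check letters $j-K,\ldots,j-1$ use each letter of the key once. So for fixed pointers the map from the key to $v$ is a bijection. It follows that, given $y$, the pointers, $v$ and $d$ are independent and uniform.

By (3), the key and the word $u$ can be written as functions of $v,d,\langle p_1\rangle,\ldots,\langle p_w\rangle$, with no other dependence on $y$. For every message value $S$ and every $v$ and $d$ we may therefore define

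$$f_{S,v,d}(\langle p_1\rangle,\ldots,\langle p_w\rangle)=B(S,u)\,(-1)^{\kappa_{j\bmod K}} .$$

Then $\xi_t=f_{S(y,v),v,d}(\langle p_1\rangle,\ldots,\langle p_w\rangle)\,\chi(p_1)\cdots\chi(p_w)$. If $z$ is heavy for none of these functions, averaging first over the pointers gives $|\mathbb E(\xi_t\mid y)|\le\delta$.

There are at most $2^{(1-\varepsilon)N+m}$ such functions, and $z$ is uniform on $\{0,1\}^N$. For large $t$ Lemma 1 applies, because $w\to\infty$ and $j<m<N$. The probability that $z$ is heavy for some function is thus at most

$$2^{-\varepsilon N+h(6\delta)N+(\log t)^{O(1)}}.$$

Together with (4), this proves (7).

Positions $t\le\delta n$ contribute at most $\delta n$ to $\sum_{t\le n}\mathbb E(\xi_t\mid y)$. By (4) and (7), this sum exceeds $2\delta n$ with probability $o(n^{-3})$.

Next, sum $\xi_t-\mathbb E(\xi_t\mid y)$ over the positions $t\le n$ of each block. These sums are martingale differences, and each is bounded by twice its number of terms. By Azuma's inequality their total exceeds $\delta n$ with probability at most $\exp(-\delta^2n/(8m))=o(n^{-3})$, where $m$ is the block length at $n$.

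So $\sum_{t\le n}\xi_t\le3\delta n$ with probability $1-o(n^{-3})$, and (6) gives the result. None of the estimates depends on $I$, $H$ or the rules. ∎

**Step 4. Upper bounds on the exponent.** We apply Lemma 2 and the Borel–Cantelli lemma four times, letting $\delta$ tend to 0 along a sequence.

*(a) All methods.* With $H$ empty we find that every method has $\limsup L_I\le1-\alpha$ almost surely.

*(b) Bounded memory.* Fix a realization and rationals $\theta\in(0,1]$ and $\sigma'$ with $0<\sigma'<\alpha\theta$. Let $H$ consist of the sufficiently large deep positions of level greater than $\theta$. The message at $t$ is the state after $y$ if its length is at most $\sigma't$, and a special symbol otherwise. The function $B$ runs the realization from that state through $u$ and returns the difference of the stakes. On the special symbol it returns 0.

This rule has size $\sigma't+1$, which by (4) is at most $(1-\varepsilon)N$ for some fixed $\varepsilon>0$. Also $\bar H(n)=E_\theta(n)+o(n)$. If the memory rate on $x$ is less than $\sigma'$, then $F(n)$ is bounded. By (5), almost every $x$ has the following property: if the memory rate on $x$ is less than $\sigma'$, then $\limsup L_I(x|_1^n)\le G(\alpha\theta)$.

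*(c) Counting methods.* Let $H$ consist of all sufficiently large deep positions, so that $\bar H(n)=o(n)$. The message contains:

- the numbers $\tau_{v'a}(y)$ for all suffixes $v'$ of $v$ and both letters $a$;
- the last $m$ letters of $y$;
- for each $i\le m$, the length of the longest common suffix of $y$ and of $y$ with its last $i$ letters removed.

Its size is $O(m\log t)\le N/2$.

Suppose that $v$ does not occur in $y$. We show that the message and $u$ then give the table of $yu$. Let $v'$ be a suffix of $yu$. The occurrences of $v'a$ that end inside $y$ are counted in the message if $|v'|\le K$, and there are none if $|v'|>K$. An occurrence that ends inside $u$ corresponds to an $i$, $1\le i\le|u|$, such that $x_{t-i}=a$ and $v'$ is a suffix of $x|_1^{t-1-i}$. To find these occurrences, compare $x_l$ with $x_{l-i}$ for $l=t-1,t-2,\ldots$ until the match ends. For $l>|y|$ both letters are known. If the match reaches $l=|y|$, its remaining length is in the message.

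Let $B$ apply the counting method to the table obtained in this way, and return 0 if it is not the table of any word. The rule fits unless $v$ occurs in $y$. Given $y$, the word $v$ is uniform, so this event has probability at most $t2^{-K}$. These probabilities are summable, since $K\ge(\log t-1)^2$. Hence almost surely $F(n)$ has a finite bound, the same for all counting methods. Every counting method therefore has $\limsup L_I\le0$ almost surely.

For $\rho$, apply the lemma at length $n$ to each of $\rho_0,\ldots,\rho_n$. The probabilities $(n+1)n^{-3}$ are still summable. Since $\rho_k(x|_1^n)=2^{-n}$ for $k\ge n$, we have $\rho(x|_1^n)\le\max_{k\le n}\rho_k(x|_1^n)$. Thus $\limsup L_\rho\le0$ almost surely, and by (1) the limit is 0.

*(d) Tape methods.* We use the locality of head motion, as in Hennie [6]. Take $H$ to be all sufficiently large deep positions. While it processes $u$, the machine makes at most $Z=O(mt^{1-\varepsilon})$ moves. The message describes its configuration after $y$: the control state, the cells within distance $Z$ of each head, and the offsets between heads on the same tape that are at most $2Z$ apart. Together with $u$, this determines the stakes on $x_t$. The size is $O(Z)\le N/2$ by (4), and the rule always fits. So $\limsup L_I\le0$ almost surely.

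**Step 5. The set $W$.** There are countably many algorithms and rational pairs $(\theta,\sigma')$. So the conclusions of Step 4 hold for all of them, and for $\rho$, on one Borel subset of $X$ of $\nu$-measure 1. Let $W$ be a compact subset of it with $\nu(W)>0$. Then i) and iv) hold.

For ii), let $\psi(n)=\alpha n+o(n)$ be the number of free positions up to $n$. The set $X$ has $2^{\psi(n)}$ prefixes of length $n$, so $\dim_HW\le\alpha$. Each of them has measure $2^{-\psi(n)}$. Hence for $0<\beta<\alpha$ there is a constant $C$ with $\nu(u)\le C2^{-\beta|u|}$ for all words $u$. Every cover of $W$ then has $\sum2^{-\beta|u|}\ge\nu(W)/C$, and so $\dim_HW\ge\alpha$.

For iii), let $\mu$ be stationary and ergodic with $\mu(W)>0$. Theorem 1 and iv) give $h_\mu=1$, so $\mu$ is the fair coin measure. But $X$ is null for that measure, since infinitely many letters are fixed. This contradiction settles the ergodic case. The general case follows by ergodic decomposition.

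For the upper bound in v), use (a) if $\sigma\ge\alpha$. If $\sigma<\alpha$, use (b) with $\sigma<\sigma'<\alpha\theta$, let $\alpha\theta$ decrease to $\sigma$, and apply right-continuity.

For the lower bound, take a rational $\theta\in(0,1]$. Let $\gamma_\theta$ store $D$, the current block, and only those data letters $d_i$ with $\varphi(i)<\theta$. It bets as $\gamma$ does in blocks of level at most $\theta$, whose sources it has stored. Elsewhere it stakes evenly. On $X$ its memory rate is $\alpha\theta$, and $L_{\gamma_\theta}(x|_1^n)=E_\theta(n)/n$. If $\sigma\ge\alpha$, take $\theta=1$. Otherwise take $\sigma<\alpha\theta<\sigma'$ and apply (5) with $\theta'=\sigma/\alpha$.

The two bounds and right-continuity give $G_x=G$. ∎

### Proof of Theorem 2

We first round the stakes. Replace each stake $P$ of $\gamma$ at position $t$ by a rational number within $2^{-t-2}$ of $(1-2^{-t})P+2^{-t-1}$, keeping the sum equal to 1. This gives a method $\gamma'$ with positive rational stakes, computed from the same information as those of $\gamma$. Since $\prod_{t\ge1}(1-2^{-t})>1/4$, the product of the stakes of $\gamma'$ over any interval is at least a quarter of the product for $\gamma$.

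From a positive rational distribution $\pi$ on a finite set one can compute a prefix code with lengths $\lceil-\log\pi(u)\rceil$, the Shannon code. Let $s_t$ be the codeword of $x|_1^t$ for the distribution $\gamma'$ on $\{0,1\}^t$. The whole past is computable from $(t,s_t)$, so these states realize every algorithmic method. On $x$ we have

$$|s_t|\le-\log\gamma(x|_1^t)+3\le\alpha t+o(t).$$

The profile is nondecreasing and right-continuous by its definition. It is nonnegative because even stakes need no memory. If $x$ is $\alpha$-predictable, then $G_x\le1-\alpha$, and the realization above gives $G_x(\alpha)=1-\alpha$. ∎

### Proof of Theorem 4

We find short intervals whose letters are little used soon afterwards, and construct a method that does not store them.

**Step 1. Choice of a scale.** Let $C$ be an integer such that the first $t$ steps on $x$ make at most $Ct$ probes, for all $t$. Choose a power of two $b\ge4$ with $3/b<\delta$. Then choose a power of two $Q$ and an integer $R$ with

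$$C\Bigl(\frac1Q+\frac{\log Q+2}{R}\Bigr)\le\frac{\alpha}{2b^2}.\tag{8}$$

For $0\le k\le R+1$, divide each interval $(2^e,2^{e+1}]$ with $2^e\ge b^{R+1}$ into $b^k$ equal *segments of rank $k$*. A segment of rank $k\le R$ has $b$ children of rank $k+1$, and we call its last child its *gap*. A segment of rank $k\in\{1,\ldots,R\}$ is *inner* if it is not a first child.

Let $J=(n,n+\ell]$ be inner. The gap of the preceding segment is $(n-\ell/b,n]$. In the run on $x$, *mark* a read made during $J$ if its cell was last written during that gap. Let $T_J$ be the number of probes during $J$ and $H_J$ the number of marked reads. Put

$$A_J=T_J/Q+(\log Q+2)H_J ,$$

and call $J$ *good* if $A_J\le\alpha\ell/(2b)$.

If a read is marked at rank $k$, then it and the last write to its cell lie in the same segment of rank $k-1$, but in different segments of rank $k$. So every read is marked at no more than one rank.

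Hence for each large power of two $n^*$ there is a $k\in\{1,\ldots,R\}$ such that $\sum H_J\le Cn^*/R$, the sum being over the inner segments of rank $k$ in $[1,n^*]$. Also $\sum T_J\le Cn^*$, so (8) gives $\sum A_J\le\alpha n^*/(2b^2)$. Those of these segments that are not good therefore have total length at most $n^*/b$.

Fix one $k$ that serves for infinitely many $n^*$. From now on, segments have rank $k$. Fix also a rational $\sigma$ with

$$\alpha\Bigl(1-\frac1{4b^{k+1}}\Bigr)<\sigma<\alpha .$$

**Step 2. Descriptions that omit a gap.** Let $\gamma'$ be as in the proof of Theorem 2. Let $J=(n,n+\ell]$ be inner and $n\le t<n+\ell$. A *$t$-description* has four self-delimiting parts.

1. The Shannon codeword, for $\gamma'$, of a word $y$ of length $n-\ell/b$.
2. A value of the register.
3. A list of *corrections*. Each is the number of a probe, counted from the start of step $n+1$, together with a bit. We first write the length of the list. Then, for each difference $\Delta$ between successive probe numbers (starting from 0), we write $\lfloor\Delta/Q\rfloor$ in unary, the remainder in $\log Q$ digits, and the bit.
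4. The Shannon codeword of a word $u$ of length $t-n$, for the distribution defined next.

To define the distribution, run the machine on $y$ and replace its register by part 2. Continue from step $n+1$ on the letters of $u$. Answer the listed reads with the listed bits and all other reads from the store. The probability of $u$ is the product of the rounded stakes on its letters. If this continuation exceeds $C(n+\ell)$ probes, stop it and use even stakes for the remaining letters.

The description specifies $y$ at positions $1,\ldots,n-\ell/b$ and $u$ at positions $n+1,\ldots,t$. Because of the cut-off, an algorithm given $t$ can decide whether a word is a $t$-description, and can decode it.

Suppose that $J$ is good. Take $y$ and $u$ from $x$, use the true register after step $n$, and list the marked reads of $J$ with their true answers. An unmarked read concerns a cell that was never written, or was last written before the gap, or was last written during $J$. So, by induction on the probes, the continuation reproduces the true run and is not cut off.

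Since $-\log\gamma(x|_1^i)=\alpha i+o(i)$, the four parts have lengths at most

$$\alpha(n-\ell/b)+o(t),\qquad o(t),\qquad A_J+O(\log t),\qquad \alpha(t-n)+o(t).$$

Their sum is at most $\alpha t-\alpha\ell/(2b)+o(t)$. As $\ell\ge t/(2b^k)$, this is at most $\sigma t$ for large $t$. Thus, for all but finitely many good $J$ and all $t\in[n,n+\ell)$, some $t$-description of length at most $\sigma t$ agrees with $x$ wherever it specifies a letter.

**Step 3. The method $I$.** Before seeing each letter, $I$ declares its position *kept* or *dropped*. Position $t+1$ is kept exactly when all of the following hold:

- it lies in an inner segment $J$, outside the gap of $J$;
- all earlier positions of $J$ were kept;
- some $t$-description of length at most $\sigma t$ agrees with all the letters kept so far.

Positions in gaps are never kept, so a $t$-description specifies every kept position up to $t$. The decision is made by exhaustive search, using only $t$ and the kept positions and letters. The method does not need to know which segments are good.

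If $t+1$ is kept, the new state consists of the description found, the number $t$, the letter $x_{t+1}$ and the set of kept positions. If it is dropped, the state is unchanged. In both cases the state determines all kept letters. The kept positions form $O(\log t)$ intervals, so the state has length at most $\sigma t+O(\log^2t)$. The memory rate is therefore at most $\sigma<\alpha$.

At a dropped position $I$ stakes evenly. At a kept position it uses the conditional distribution of that letter under the measure $\gamma'$, given the letters at the previously kept positions. These stakes are computable rationals. Their product up to $n$ is the $\gamma'$-measure of the set of sequences that agree with $x$ at the positions kept on $x$ up to $n$. This is at least $\gamma'(x|_1^n)$. So if $r(n)$ of the first $n$ positions are dropped, then

$$nL_I(x|_1^n)\ge n-r(n)+\log\gamma'(x|_1^n)\ge(1-\alpha)n-r(n)-o(n).$$

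By Step 2, all but finitely many dropped positions lie in first children, in gaps, or in inner segments that are not good. For the infinitely many $n^*$ chosen in Step 1, each of these three kinds accounts for at most $n^*/b$ positions. Hence $r(n^*)\le3n^*/b+O(1)$, and

$$\limsup L_I(x|_1^n)\ge1-\alpha-3/b>1-\alpha-\delta .\qquad∎$$

## References

[1] L. Barreira, J. Schmeling, *Sets of "non-typical" points have full topological entropy and full Hausdorff dimension*, Israel J. Math., v. 116, pp. 29–70, 2000.

[2] A. De, L. Trevisan, *Extractors using hardness amplification*, In: Proceedings of APPROX–RANDOM, Springer, 2009.

[3] D. Doty, J. Nichols, *Pushdown dimension*, arXiv:cs/0504047, 2005.

[4] S. Dziembowski, U. Maurer, *Optimal randomizer efficiency in the bounded-storage model*, J. Cryptology, v. 17, pp. 5–26, 2004.

[5] T. Gagie, *A nearly tight memory-redundancy trade-off for one-pass compression*, arXiv:0708.1877, 2007.

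[6] F. C. Hennie, *On-line Turing machine computations*, IEEE Trans. Electronic Computers, v. EC-15, pp. 35–44, 1966.

[7] J. M. Hitchcock, *Fractal dimension and logarithmic loss unpredictability*, Theoret. Comput. Sci., v. 304, pp. 431–441, 2003.

[8] X. Huang, X. Li, J. H. Lutz, N. Lutz, *Multi-head finite-state dimension*, arXiv:2509.22912, 2025.

[9] J. L. Kelly, *A new interpretation of information rate*, Bell System Tech. J., v. 35, pp. 917–926, 1956.

[10] R. E. Krichevsky, V. K. Trofimov, *The performance of universal encoding*, IEEE Trans. Inform. Theory, v. 27, pp. 199–207, 1981.

[11] L. A. Levin, *One-way functions and pseudorandom generators*, Combinatorica, v. 7, pp. 357–363, 1987.

[12] C.-J. Lu, *Encryption against storage-bounded adversaries from on-line strong extractors*, J. Cryptology, v. 17, pp. 27–42, 2004.

[13] J. H. Lutz, *Dimension in complexity classes*, SIAM J. Comput., v. 32, pp. 1236–1259, 2003.

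[14] U. Maurer, *Conditionally-perfect secrecy and a provably-secure randomized cipher*, J. Cryptology, v. 5, pp. 53–66, 1992.

[15] E. Mayordomo, P. Moser, S. Perifel, *Polylog space compression, pushdown compression, and Lempel-Ziv are incomparable*, arXiv:0903.4101, 2009.

[16] N. Nisan, D. Zuckerman, *Randomness is linear in space*, J. Comput. System Sci., v. 52, pp. 43–52, 1996.

[17] M. Pătraşcu, E. D. Demaine, *Logarithmic lower bounds in the cell-probe model*, SIAM J. Comput., v. 35, pp. 932–963, 2006.

[18] B. Ya. Ryabko, *The complexity and effectiveness of prediction algorithms*, J. Complexity, v. 10, pp. 281–295, 1994.

[19] B. Ryabko, *The nonprobabilistic approach to learning the best prediction*, Linköping Electronic Articles in Computer and Information Science, v. 6, nr 16, 2001.

[20] B. Ryabko, *Building test batteries based on analysing random number generator tests within the framework of algorithmic information theory*, arXiv:2404.02708, 2024.

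[21] S. P. Vadhan, *Constructing locally computable extractors and cryptosystems in the bounded-storage model*, J. Cryptology, v. 17, pp. 43–77, 2004.
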